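\documentclass[10pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\TT}{\mathbb{T}}
\newcommand{\mc}{\mathcal}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Tb}{\overline{\mathcal{T}}}
\newcommand{\jj}{\mathbf{j}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\mean}{mean}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[thm]{Remark}

\title[Random matching for barycentric OT]{Random matching for barycentric optimal transport: exact asymptotics and the limiting drift}
\author{Claude}
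\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We determine the exact first-order asymptotics of the barycentric transport cost between a density on a convex polytope and its empirical measure, and between two independent samples, in every dimension $d\ge4$. The limit is the value of a variational problem of Monge--Amp\`ere type, times a universal constant that we compute in the critical dimension four. In contrast with classical matching, the rescaled optimal drift converges to a deterministic vector field. This field solves a stationary version of the dynamic problem of Guo, Nilsson and Wiesel, with a lower bound on the determinant of the diffusion coefficient.
\end{abstract}

\maketitle

\section{Introduction and main results}

For probability measures $\alpha,\beta$ on $\R^d$ with finite second moments and $p\in\{1,2\}$, the barycentric transport cost of \cite{GRST} is
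\begin{equation}\label{eq:WOT}
\Tb_p(\alpha,\beta)=\inf_{\pi\in\Pi(\alpha,\beta)}\int|\mean(\pi_x)-x|^p\,\alpha(\dd x).\tag{WOT}
\end{equation}
Here $\Pi(\alpha,\beta)$ is the set of couplings and $\pi_x$ is the conditional law of the second coordinate. The cost vanishes exactly when $\alpha$ is below $\beta$ in convex order. By \cite{GJ,ACJ}, $\Tb_2(\alpha,\beta)$ is the squared Wasserstein distance from $\alpha$ to the set of measures below $\beta$. Guo, Nilsson and Wiesel \cite{GNW} proved the Benamou--Brenier formula
\begin{equation}\label{eq:DWOT}
\Tb_2(\alpha,\beta)=\inf\Big\{\E\int_0^1|v_t|^2\dd t:\ \dd X_t=v_t\dd t+\sigma_t\dd B_t,\ X_0\sim\alpha,\ X_1\sim\beta\Big\},\tag{DWOT}
\end{equation}
in which the drift is charged and the noise is free. If $\pi$ is optimal in \eqref{eq:WOT}, then $v_t=\mean(\pi_{X_0})-X_0$ is an optimal drift.

One of the main successes of the classical Benamou--Brenier formula concerns random matching. Let $\mu_n$ be the empirical measure of $n$ independent points with law $\mu$. For the uniform law on the unit square, Ambrosio, Stra and Trevisan \cite{AST} proved that $\E W_2^2(\mu_n,\mu)\sim\log n/(4\pi n)$. This sharpened \cite{AKT} and confirmed the prediction of \cite{CLPS}. On the cube in dimension $d\ge3$, the sequence $n^{2/d}\,\E W_2^2(\mu_n,\mu)$ converges to a constant that is not known explicitly \cite{GT}.

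The same question is basic for $\Tb_2$. Sampling destroys the convex order, and Alfonsi, Corbetta and Jourdain \cite{ACJ} introduced the projection in order to restore it. Kim, Kim, Ruan and Warren \cite{KKRW} use the barycentric cost between samples as a test statistic for the convex order; see \cite{Ruan} for central limit theorems. The error bounds in \cite{ACJ,KKRW} go through $W_2$ and give $\Tb_2(\mu_n,\mu)=O(n^{-2/d})$. In this paper we find out how far the sample really has to be moved, and in which direction.

Throughout, $d\ge4$, the set $\Omega\subset\R^d$ is the interior of a bounded convex polytope, and $\mu=\rho\,\dd x$ is a probability measure on $\Omega$ with $\rho$ continuous and positive on $\overline\Omega$. Let $\mu_n,\mu_n'$ be independent empirical measures of $\mu$. We fix one of the three cases
\[
(\alpha_n,\beta_n)=(\mu_n,\mu),\qquad(\mu,\mu_n)\qquad\text{or}\qquad(\mu_n,\mu_n'),
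\]
and we set
\[
r_n=\sqrt{\frac{\log n}{n}}\quad\text{if }d=4,\qquad r_n=n^{-2/d}\quad\text{if }d\ge5.
\]
For a convex function $f$ on $\Omega$ with almost everywhere Hessian $\nabla^2f$, let
\[
\mc J(f)=\int_\Omega(\det\nabla^2f)^{1/d}\rho^{1-2/d}\,\dd x,
\]
and put
\[
\mc A(\mu)=\sup\Big\{2\mc J(f)-\int|\nabla f|^2\dd\mu:\ f\text{ convex},\ \nabla f\in L^2(\mu)\Big\}.
\]
The first theorem identifies the cost.

\begin{thm}\label{thm:1}
We have $0<\mc A(\mu)<\infty$. There is a constant $\kappa\in(0,\infty)$, depending only on $d$ and on the case considered, such that
\[
r_n^{-2}\,\Tb_2(\alpha_n,\beta_n)\longrightarrow\kappa^2\mc A(\mu)\quad\text{in }L^1(\PP).
\]
For $d=4$ we have $\kappa^2=1/(6\pi^2)$ in both one-sample cases, and $\kappa^2=1/(3\pi^2)$ in the two-sample case.
\end{thm}

Free noise thus moves the critical dimension from two to four. It also changes the nature of the optimizer. In classical matching the displacement of a point depends on the local configuration of the sample. Here the martingale absorbs all of this randomness, and the remaining drift is asymptotically deterministic.

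To describe the limit, consider pairs $(v,A)$, where $v\in L^2(\mu;\R^d)$ and $A$ is a finite measure on $\overline\Omega$ with values in the positive semidefinite matrices. Let $a$ be the $\mu$-density of the absolutely continuous part of $A$. We call $(v,A)$ \emph{admissible} if
\begin{equation}\label{eq:FP}
\dv(v\mu)=\tfrac12\dv\dv A\ \text{ in }\mc D'(\R^d),\qquad\det a\ge(2/d)^d\rho^{-2}\quad\mu\text{-a.e.}
\end{equation}
The first condition is the stationary Fokker--Planck equation for the dynamics in \eqref{eq:DWOT}, with $a=\sigma\sigma^\top$.

\begin{thm}\label{thm:2}
The supremum defining $\mc A(\mu)$ is attained by a function $f_\mu$, unique up to a constant. Moreover,
\[
\mc A(\mu)=\min\Big\{\int|v|^2\dd\mu:\ (v,A)\text{ admissible}\Big\},
\]
and $-\nabla f_\mu$ is the only optimal drift. If $\pi^n$ is optimal for $\Tb_2(\alpha_n,\beta_n)$ and $v_n(x)=\mean(\pi^n_x)-x$, then
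\[
\int\Big|\frac{v_n}{\kappa r_n}+\nabla f_\mu\Big|^2\dd\alpha_n\longrightarrow0\quad\text{in probability.}
\]
\end{thm}

Informally, a martingale that corrects the sampling error near a point has to spread mass over an ellipsoid of a certain volume. The shape of the ellipsoid is free, because the convex order and the Poisson process are both affinely invariant. This is the determinant constraint in \eqref{eq:FP}. The drift pays for undoing the spreading.

For $\Tb_1$ the limit problem has a closed-form solution. The result is also a statement about the empirical process indexed by convex functions.

\begin{cor}\label{cor:3}
Let $B_1$ be the unit ball of $\R^d$ and let $\kappa$ be as in Theorem \ref{thm:1}. Then, in $L^1(\PP)$,
\[
\frac{\Tb_1(\alpha_n,\beta_n)}{r_n}=\frac1{r_n}\sup_{\substack{f\text{ convex}\\1\text{-Lipschitz}}}\int f\,\dd(\alpha_n-\beta_n)\longrightarrow\kappa\,|B_1|^{1/d}\Big(\int_\Omega\rho^{\frac{d-2}{d-1}}\Big)^{\frac{d-1}d}.
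\]
\end{cor}

For one uniform sample of $[0,1]^4$, the expected supremum is therefore asymptotic to $(72\pi^2)^{-1/4}\sqrt{\log n/n}$. The usual chaining argument, based on \cite{Bro} and used in optimal transport for instance in \cite{MN}, gives the upper bounds $O(n^{-1/2}\log n)$ for $d=4$ and $O(n^{-2/d})$ for $d\ge5$.

The proofs reduce everything to a cell problem for semiconvex functions. For $d\ge5$ we treat it by superadditivity, as is customary in matching problems \cite{BB,GT}. For $d=4$ all scales contribute. We regularize by the heat semigroup as in \cite{AST}, but the problem does not linearize, since the Hessian of the test function changes by order one across the scales. We follow a power of the determinant along the heat flow instead: that of the Hessian for the upper bound, and that of the diffusion coefficient for the lower bound. Scale-by-scale homogenization produces a factor $\sqrt{\log}$ in a similar way for diffusion in a critical random drift \cite{CMOW,ABK}. Integrals of powers of $\det\nabla^2f$ are familiar from affine geometry \cite{TW} and from random polytopes \cite{Sch}.

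\section{Notation}

We use $\ip\cdot\cdot$ and $|\cdot|$ for the Euclidean structure on vectors, matrices and tensors, and $|D|$ for Lebesgue measure. Symmetric matrices are ordered as quadratic forms, and $X^\circ$ is the trace-free part of $X$. For $H\ge0$,
\begin{equation}\label{eq:amgm}
d\,(\det H)^{1/d}=\inf\{\ip MH:\ M>0,\ \det M=1\}.
\end{equation}
We assume $0\in\Omega$. Let $\mc C$ be the space of finite convex functions on $\Omega$, with locally uniform convergence. The distributional Hessian is denoted by $D^2f$, so that $\nabla^2f$ is the density of its absolutely continuous part. Recall that $\int_D\det\nabla^2f\le|\partial f(D)|$. We write $\eta(f)=\int f\dd\eta$ and $\xi_n=\alpha_n-\beta_n$. The constants $c,C$ may change from line to line and never depend on $n$.

Given a bounded intensity $g\ge0$, let $\Pi_g,\Pi_g'$ be independent Poisson processes. In the three cases we let $N_g$ be $\Pi_g-g\,\dd x$, $g\,\dd x-\Pi_g$ and $\Pi_g-\Pi_g'$, respectively. Increasing $g$ adds an independent centered term. By Jensen's inequality, $\E\sup_{h\in\mc F}N_g(h)$ is therefore nondecreasing in $g$, for any class $\mc F$. Replacing $n$ by a Poisson variable of mean $n$ gives a coupling for which
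\begin{equation}\label{eq:poisson}
\E\,|\xi_n-n^{-1}N_{n\rho}|(D)\le2\mu(D)/\sqrt n\qquad\text{for all Borel sets }D.
\end{equation}
If $\mc F$ is uniformly bounded, the Efron--Stein inequality gives
\begin{equation}\label{eq:ES}
\operatorname{Var}\sup_{h\in\mc F}\xi_n(h)\le C/n=o(r_n^2).
\end{equation}

For a bounded open set $D$ and a matrix $H>0$, let $\mc U(D,H)$ be the set of $u\in C_c(D)$ with $D^2u\ge-H$. Such functions are $|H|\operatorname{diam}(D)$-Lipschitz, as one sees by restricting them to lines. We put $Q=(0,1)^d$ and, for a constant intensity $s>0$,
\[
\Gamma(D,s)=\E\sup_{u\in\mc U(D,I)}N_s(u).
\]
This quantity is translation invariant and monotone in $D$. It is superadditive over disjoint open sets, and $\Gamma(\ell D,s)=\ell^2\Gamma(D,\ell^ds)$.

\section{Preliminary results}

We need three known facts about barycentric costs.

\begin{prop}[{\cite{GRST}, \cite[Theorem 4.3]{KKRW}}]\label{prop:dual}
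For compactly supported $\alpha,\beta$, the cost $\Tb_1(\alpha,\beta)$ is the supremum of $\alpha(f)-\beta(f)$ over convex $1$-Lipschitz $f$. Moreover,
\[
\Tb_2(\alpha,\beta)=2\sup_g\{\alpha(u_g)-\beta(g)\},\qquad u_g(x)=\inf_y\{g(y)+\tfrac12|x-y|^2\},
\]
where $g$ ranges over convex Lipschitz functions on $\R^d$. Finally, $\Tb_2^{1/2}$ is Lipschitz in each argument with respect to $W_2$.
\end{prop}

The function $u=u_g$ is convex with $1$-Lipschitz gradient. Taking $x=y+\nabla u(y)$ in its definition shows that $g\ge u+\frac12|\nabla u|^2$. Hence
\begin{equation}\label{eq:lin}
\Tb_2(\alpha_n,\beta_n)\le\sup\big\{2\xi_n(u)-\beta_n(|\nabla u|^2):\ u\text{ convex},\ \nabla u\text{ $1$-Lipschitz},\ u(0)=0\big\}.
\end{equation}

\begin{prop}[\cite{Bro}]\label{prop:bro}
The convex functions on $Q$ that are bounded by $C_0$ and $C_0$-Lipschitz have an $\eps$-net in the uniform norm with at most $\exp(C\eps^{-d/2})$ elements, where $C=C(d,C_0)$.
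\end{prop}

We use this through a chaining bound that keeps track of supports.

\begin{lemma}\label{lem:chain}
Let $\mc F$ consist of differences of functions as in Proposition \ref{prop:bro}. Suppose that $|h|\le b$ and $|\{h\ne0\}|\le m\le1$ for all $h\in\mc F$. Then for $s\ge2$,
\[
\E\sup_{h\in\mc F}|N_s(h)|\le
\begin{cases}Cs^{1-2/d},&d\ge5,\\ C\sqrt s\,\big(1+\sqrt m\log(2+b\sqrt s)\big),&d=4.\end{cases}
\]
\end{lemma}

\begin{proof}
We may assume $b\le2C_0$. Let $\eps_j=2^{-j}b$ and $h_0=0$. For $j\ge1$ take a point $g$ of an $\eps_j$-net with $\|h-g\|_\infty\le\eps_j$, and set $h_j=\operatorname{sign}(g)(|g|-\eps_j)_+$. Then $\|h-h_j\|_\infty\le2\eps_j$, and $h_j$ vanishes wherever $h$ does. There are at most $\exp(C\eps_j^{-d/2})$ increments $h_j-h_{j-1}$, each bounded by $6\eps_j$ and nonzero on a set of measure at most $m$. Bernstein's inequality gives
\[
\E\sup_h|N_s(h_j-h_{j-1})|\le C\big(\sqrt{sm}\,\eps_j^{1-d/4}+\eps_j^{1-d/2}\big).
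\]
Sum up to the first $j$ with $\eps_j\le s^{-2/d}$. The remainder $h-h_j$ contributes at most $Cs\eps_j$.
\end{proof}

\section{Proofs}

The central step is the following statement about the cell problem. It defines $\kappa$.

\begin{prop}\label{prop:cell}
The limit $\kappa=\lim_{s\to\infty}\Gamma(Q,s)/(sr_s)$ exists in $(0,\infty)$. For $d=4$ it has the values given in Theorem \ref{thm:1}.
\end{prop}

\begin{proof}[Proof for $d\ge5$]
Let $\gamma(\ell)=\Gamma(\ell Q,1)$. Superadditivity gives $\gamma(\ell')\ge\lfloor\ell'/\ell\rfloor^d\gamma(\ell)$, so $\gamma(\ell)/\ell^d$ converges to its supremum. For $s=\ell^d$ this ratio equals $\Gamma(Q,s)/(sr_s)$, which is bounded by Lemma \ref{lem:chain}. Finally, $\gamma(1)\ge\E|N_1(u)|>0$ for any smooth $u\ne0$ with $\pm u\in\mc U(Q,I)$.
\end{proof}

\subsection{The cell problem in dimension four}

In this subsection $d=4$ and the intensity is called $n$. We identify $Q$ with the torus $\TT=\R^4/\Z^4$, up to a null set, and spatial integrals are over $\TT$. Let $w=N_n/\sqrt n$ in the one-sample cases and $w=N_n/\sqrt{2n}$ in the two-sample case. We have to prove that
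\begin{equation}\label{eq:goal}
\E S\sim\sqrt{\frac L{6\pi^2}},\qquad\text{where }S=\sup_{u\in\mc U(Q,I)}w(u),\quad L=\log n.
\end{equation}
The measure $w$ is stationary and centered, with $\E\,w(\varphi_1)w(\varphi_2)=\int\varphi_1\varphi_2$. Its fourth joint cumulant is $(\iota/n)\int\varphi_1\varphi_2\varphi_3\varphi_4$, where $\iota\in\{1,\frac12\}$. By Bernstein's inequality,
\begin{equation}\label{eq:mom}
\|w(\varphi)\|_{L^p(\PP)}\le C_p\big(\|\varphi\|_2+n^{-1/2}\|\varphi\|_\infty\big).
\end{equation}
We fix the parameters
\[
t_0=n^{-1/2},\qquad t_1=L^{-10},\qquad R=L^{2/5},\qquad K=L^{6/5}.
\]
All estimates below are uniform in $t\in[t_0,t_1]$. We write $x\lessapprox y$ for $x\le C(\log L)^Cy$.

Let $P_t=e^{t\Delta/2}$. For $k\in2\pi\Z^4$ put $\hat w(k)=w(e^{-\mathrm i\ip k\cdot})$ and
\[
w_{t,k}(x)=e^{-t|k|^2/2}\hat w(k)e^{\mathrm i\ip kx},\qquad\text{so that }P_tw=\sum_kw_{t,k}.
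\]
Let $\Lambda_t=\{k:|k|\ge L^{-3}t^{-1/2}\}$. In sums over $k$ we write $\theta=k/|k|$. Comparison with integrals gives
\begin{equation}\label{eq:sums}
\sum_{k\ne0}|k|^{-j}e^{-t|k|^2/2}\le Ct^{j/2-2}\ \ (0\le j<4),\qquad\sum_{\Lambda_t}|k|^{-4}e^{-t|k|^2}\le C\log L.
\end{equation}
In the same way, if $\|g\|_{C^1(S^3)}\lessapprox1$, then
\begin{equation}\label{eq:riemann}
t\sum_{\Lambda_t}|k|^{-2}e^{-t|k|^2}g(\theta)=\frac1{32\pi^4}\int_{S^3}g\,\dd\theta+o(1),
\end{equation}
where $\dd\theta$ is surface measure, of total mass $2\pi^2$.

Let $\Sigma$ be a fixed compact convex set of symmetric matrices. A \emph{field of order} $j\in\{1,2\}$ is a random function
\[
X(x,h)=\sum_{k\in\Lambda_t}\mathsf m(k,h)|k|^{-j}w_{t,k}(x),\qquad(x,h)\in\TT\times\Sigma,
\]
where $\mathsf m$ is deterministic, and $\mathsf m$ and each of its $h$-derivatives are $\lessapprox1$ uniformly in $k$ and $h$. We regard $P_tw$ as a field of order $0$. Put $X^*(x)=\sup_h(|X|+|\partial_hX|)$. The next lemma allows us to substitute for $h$ a function that depends on $w$ in an arbitrary way.

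\begin{lemma}\label{lem:avg}
A field of order $j$ satisfies $\|X^*(x)\|_{L^p(\PP)}\lessapprox t^{j/2-1}$ for every fixed $p<\infty$.

Let $e(x,h)$ be a finite sum of products of two fields whose orders add up to $2$, and let $\bar e(h)=\E e(x,h)$. There are stationary fields $Z_1,Z_2\ge0$, with $\E Z_1^2\lessapprox1$ and $\E Z_2^p\lessapprox1$ for every fixed $p$, such that
\[
\Big|\int\omega\,\big(e(x,h(x))-\bar e(h(x))\big)\dd x\Big|\le\frac1{R^2t}\int Z_1\omega+\frac R{\sqrt t}\int Z_2\big(|\nabla\omega|+\omega|\nabla h|\big)
\]
simultaneously for all smooth $\omega\ge0$ and all smooth $h$ with $h(\supp\omega)\subset\Sigma$.
\end{lemma}

\begin{proof}
For fixed $h$, the moment bound for $X$ and its $h$-derivatives follows from \eqref{eq:mom}, \eqref{eq:sums} and $n^{-1/2}\le t$. The Sobolev embedding on $\Sigma$ takes care of the supremum.

The Fourier coefficient at $l$ of one of the products has the form $\sum_kc_k\hat w(k)\hat w(l-k)$. By \eqref{eq:sums}, and by the Cauchy--Schwarz inequality when both orders are $1$, we have $\sum|c_k|^2\lessapprox1$ and $\sum|c_k|\lessapprox1/t$. The variance of the coefficient is therefore at most
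\[
2\sum_k|c_k|^2+\frac1n\Big(\sum_k|c_k|\Big)^2\lessapprox1.
\]
Consequently $\E|P_{R^2t}e-\bar e|^2\lessapprox\sum_le^{-R^2t|l|^2}\le C(R^2t)^{-2}$. The same bound holds for the $h$-derivatives. So $Z_1=R^2t\sup_h|P_{R^2t}e-\bar e|$ satisfies $\E Z_1^2\lessapprox1$.

Next, $e-P_{R^2t}e=\dv_x\psi$ with $\psi=-\frac12\int_0^{R^2t}\nabla P_se\,\dd s$. The kernel of $\nabla P_s$ has $L^1$ norm at most $Cs^{-1/2}$, and $\|e^*\|_{L^p(\PP)}\lessapprox1/t$. Thus $\|\psi^*\|_{L^p(\PP)}\lessapprox R/\sqrt t$. Expanding the identity $\int\dv[\omega(x)\psi(x,h(x))]\dd x=0$ gives the claim, with $Z_2=C\sqrt t\,\psi^*/R$.
\end{proof}

For a positive definite quadratic form $q$ on symmetric matrices, we write $q(\cdot,\cdot)$ for its bilinear form and $q^*(B)=\sup_E\{2\ip BE-q(E)\}$ for its dual form.

\begin{proof}[Proof of the upper bound in \eqref{eq:goal}]
\emph{Step 1: truncating the Hessian.} Extend $u\in\mc U(Q,I)$ periodically. Following \cite{LL}, put
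\[
u^+(x)=\max_y\{u(y)-\tfrac K2|x-y|^2\},\qquad\bar u(y)=\min_x\{u^+(x)+\tfrac K2|x-y|^2\}.
\]
Then $u\le\bar u\le\max u$. Since $u^+$ is a supremum of translates of $u$ minus constants, $D^2u^+\ge-I$. It follows that $-\frac K{K-1}I\le D^2\bar u\le KI$.

If $y$ attains the maximum for $x$, then $\bar u(y)=u(y)$ and $x=y-\nabla\bar u(y)/K$. So the $\frac K{K-1}$-Lipschitz map $\mathrm{id}-\nabla\bar u/K$ sends $\{\bar u=u\}$ onto $\TT$. Hence $|\{\bar u\ne u\}|\le4/K$, and Lemma \ref{lem:chain} gives
\[
\E\sup_u|w(u-\bar u)|\le C(1+K^{-1/2}L)=o(\sqrt L).
\]
It therefore suffices to bound $w(g)$ for the functions $g=(1-1/K)\bar u$. They are uniformly bounded and satisfy $0\le I+D^2g\le KI$.

We have $\|g-P_{2t_0}g\|_\infty\le CKt_0$, so Lemma \ref{lem:chain} gives $\E\sup_g|w(g-P_{2t_0}g)|\le C\log L$. The function $4+\Delta g$ has integral $4$ and takes values in $[0,4K]$. By H\"older's inequality,
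\[
|w(P_{2t_1}g)|\le C|\hat w(0)|+4K^{1/24}\big\|\Delta^{-1}P_{2t_1}(w-\hat w(0))\big\|_{24}.
\]
By \eqref{eq:mom}, the right side has mean $\lessapprox L^{1/20}$. It remains to bound $w(P_{2t_0}g)-w(P_{2t_1}g)$.

\emph{Step 2: a concave function of the Hessian.} Fix a small $\eps>0$ and let $\eta=\eps/\log L$. Write $\tilde H=H+\eps(\Tr H)I$. For $H\ge0$, $H\neq0$, define
\[
G_0(H)=(\det\tilde H)^{1/4},\qquad G(H)=G_0(H)+\eta\Tr H\,\log\frac{4K}{\Tr H}.
\]
Then $G\ge G_0\ge0$ on $\{0\le H\le KI\}$, and $G(I)\le1+9\eps$. The form $q_H=-D^2G(H)$ is
\[
q_H(E)=\tfrac14G_0(H)\,\big|(\tilde H^{-1/2}\tilde E\tilde H^{-1/2})^\circ\big|^2+\eta\,\frac{(\Tr E)^2}{\Tr H}.
\]
It is homogeneous of degree $-1$ in $H$, and its first term vanishes only if $E\in\R H$. Let $\Sigma=\{H\ge0:\Tr H=1\}$. By compactness of $\Sigma$,
\begin{equation}\label{eq:coercive}
q_H(E)\ge c_\eps\eta\,|E|^2/\Tr H.
\end{equation}
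We claim that, with an absolute constant $C$,
\begin{equation}\label{eq:angle}
\int_{S^3}\frac{\dd\theta}{q_H(\theta\otimes\theta)}\le\frac{32\pi^2}3G_0(H)+C\eps^{1/8}\Tr H.
\end{equation}
We may assume $\Tr H=1$. Substitute $z=\tilde H^{-1/2}\theta/|\tilde H^{-1/2}\theta|$, for which $\dd z=(\det\tilde H)^{-1/2}|\tilde H^{-1/2}\theta|^{-4}\dd\theta$. Dropping the second term of $q_H$, we bound the left side of \eqref{eq:angle} by
\[
4G_0(H)\int_{S^3}|Y_z^\circ|^{-2}\dd z,\qquad Y_z=z\otimes z+\eps\ip z{\tilde Hz}\tilde H^{-1}.
\]
If $\tilde H\ge\sqrt\eps I$, then $|Y_z^\circ|^2=\frac34+O(\sqrt\eps)$, and \eqref{eq:angle} follows. Otherwise $G_0(H)\le C\eps^{1/8}$. Let $z_0$ be a unit eigenvector for the smallest eigenvalue of $\tilde H^{-1}$. The matrix $z\otimes z-z_0\otimes z_0$ is trace-free, has squared norm $2(1-\ip z{z_0}^2)$, and its product with $Y_z$ is at least $1-\ip z{z_0}^2$. So $|Y_z^\circ|^2\ge\frac12(1-\ip z{z_0}^2)$. The reciprocal of this function is integrable on $S^3$, which proves \eqref{eq:angle}.

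\emph{Step 3: the heat flow.} Let $H_t=I+D^2P_tg$. Then $0\le H_t\le KI$, $\Tr H_t>0$ and $\int H_t=I$. Put
\[
\mc D_t=\int\sum_jq_{H_t}(\partial_jH_t),\qquad\mc I_t=\int\frac{|\nabla H_t|^2}{\Tr H_t}.
\]
We have $\frac{\dd}{\dd t}\int G(H_t)=\frac12\mc D_t$, and $\mc I_t\lessapprox\mc D_t$ by \eqref{eq:coercive}. The Cauchy--Schwarz inequality for the heat kernel gives the pointwise bound
\begin{equation}\label{eq:grad}
|\nabla H_t|^2\le CK\Tr H_t/t.
\end{equation}
Below, $\mc R_t$ denotes nonnegative random variables that do not depend on $g$ and satisfy $\E\mc R_t=o(L^{-1/2})$.

By Parseval's identity,
\[
-\frac{\dd}{\dd t}w(P_{2t}g)=\int\ip{\nabla P_tw}{\nabla P_tg}=\sum_j\int\Big\langle-\sum_{k\ne0}\frac{\mathrm i\theta_j}{|k|}w_{t,k}\,I,\ \partial_jH_t\Big\rangle.
\]
The part of the inner sum with $k\notin\Lambda_t$ has expected $L^2$ norm at most $CL^{-3}t^{-1/2}$. By \eqref{eq:grad} it contributes at most $\mc R_t/t$.

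In the remaining part we replace $I$ by a matrix adapted to $H_t(x)$. Define the symmetric matrix $B_H(\theta)$ by
\[
\ip{B_H(\theta)}E=q_H(\theta\otimes\theta,E)/q_H(\theta\otimes\theta).
\]
It depends only on $\theta$ and $H/\Tr H\in\Sigma$. It satisfies $\ip{B_H(\theta)}{\theta\otimes\theta}=1$ and $q_H^*(B_H(\theta))=1/q_H(\theta\otimes\theta)$. Let $B'=B_H(\theta)-I$ and $y=B'\theta$, so that $\ip y\theta=0$. Set
\[
\Phi_{ijlm}=\theta_j\big(\theta_iB'_{lm}-\theta_mB'_{il}+\theta_m\theta_iy_l-\theta_m\theta_ly_i\big).
\]
Then $\sum_i\theta_i\Phi_{ijlm}=\theta_jB'_{lm}$, and $\Phi$ is orthogonal to all fully symmetric tensors. Define
\[
b_j(x,H)=-\sum_{\Lambda_t}\frac{\mathrm i\theta_j}{|k|}B_H(\theta)\,w_{t,k}(x),\qquad\phi(x,H)=-\sum_{\Lambda_t}\frac\Phi{|k|^2}\,w_{t,k}(x).
\]
These are real, and by \eqref{eq:coercive} they are fields of orders $1$ and $2$. The error made by replacing $I$ with $B_{H_t(x)}(\theta)$ is
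\[
\sum_{i,j,l,m}\int(\partial_{x_i}\phi_{ijlm})(x,H_t)\,\partial_{jlm}P_tg=-\sum_{i,j,l,m}\int\ip{\partial_H\phi_{ijlm}(x,H_t)}{\partial_iH_t}\,\partial_{jlm}P_tg.
\]
Here we integrated by parts and used $\ip\phi{D^4P_tg}=0$. The error is thus at most $C\int\phi^*|\nabla H_t|^2/\Tr H_t$ in absolute value. On $\{\phi^*>L^{1/4}\}$ we use \eqref{eq:grad} and a high moment of $\phi^*$. We obtain
\begin{equation}\label{eq:adapted}
-\frac{\dd}{\dd t}w(P_{2t}g)\le\sum_j\int\ip{b_j(x,H_t)}{\partial_jH_t}+CL^{1/4}\mc I_t+\frac{\mc R_t}t.
\end{equation}

\emph{Step 4: averaging.} Define $c_t>0$ by
\[
c_t^2=\eps^2L+\frac{\log(t/t_0)}{3\pi^2(1-\eps)},
\]
and let $e(x,H)=\sum_jq_H^*(b_j(x,H))$. This function is homogeneous of degree $1$ in $H$. By Young's inequality, the sum in \eqref{eq:adapted} is at most
\[
\frac{(1-\eps)c_t}2\,\mc D_t+\frac1{2(1-\eps)c_t}\int e(x,H_t).
\]
For large $n$, \eqref{eq:riemann} and \eqref{eq:angle} give
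\[
\bar e(H)=\sum_{\Lambda_t}\frac{e^{-t|k|^2}}{|k|^2q_H(\theta\otimes\theta)}\le\frac1t\Big(\frac{G_0(H)}{3\pi^2}+C\eps^{1/8}\Tr H\Big).
\]
Apply Lemma \ref{lem:avg} with $\omega=\Tr H_t$ and $h=H_t/\omega$. Since $\int\omega=4$ and $\omega\le4K$,
\begin{align*}
\int\big(e(x,H_t)-\bar e(H_t)\big)&\le\frac{4\sqrt K}{R^2t}\|Z_1\|_2+\frac{CR}{\sqrt t}\Big(\int Z_2^2\omega\Big)^{1/2}\mc I_t^{1/2}\\
&\le\frac Ct\big(L^{-1/5}\|Z_1\|_2+L^{-1/10}K^{1/24}\|Z_2\|_{48}^2\big)+L^{9/10}\mc I_t.
\end{align*}
The last bracket has mean $o(1)$. We have $c_t\ge\eps\sqrt L$ and $\mc I_t\lessapprox\mc D_t$, so for large $n$ all terms containing $\mc I_t$ are absorbed by $\frac\eps2c_t\mc D_t$. Since $\dot c_t=(6\pi^2(1-\eps)tc_t)^{-1}$, we conclude that
\begin{align*}
-\frac{\dd}{\dd t}w(P_{2t}g)&\le\frac{c_t}2\mc D_t+\dot c_t\Big(\int G(H_t)+C\eps^{1/8}\Big)+\frac{\mc R_t}t\\
&=\frac{\dd}{\dd t}\Big[c_t\Big(\int G(H_t)+C\eps^{1/8}\Big)\Big]+\frac{\mc R_t}t,
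\end{align*}
with $C$ absolute. Integrate over $[t_0,t_1]$, using $0\le\int G(H_t)\le G(I)$. This gives
\[
\E\sup_g\big(w(P_{2t_0}g)-w(P_{2t_1}g)\big)\le c_{t_1}(1+C\eps^{1/8})+o(\sqrt L).
\]
As $\log(t_1/t_0)\le L/2$, the upper bound follows on letting $n\to\infty$ and then $\eps\to0$.
\end{proof}

For the lower bound we use the diffusion coefficient that is dual to the cell problem.

\begin{proof}[Proof of the lower bound in \eqref{eq:goal}]
Since $S\ge0$, a lower bound in probability suffices. We may work on the event $\{S\le\sqrt L\}$.

For $u\in C_c^\infty(Q)$ we have $w(u)\le S\max_x\lambda_{\max}(-D^2u(x))_+$. By the Hahn--Banach and Riesz theorems there is a positive semidefinite matrix measure $A$ on $\TT$ with
\[
\Tr A(\TT)\le S,\qquad\dv\dv A=-w\ \text{ in }Q.
\]
Fix $\eps\in(0,1)$ and $p,M>1$. Constants may now depend on these. Let $F(a)=(\det a)^{1/4}$ and
\[
a_t=\eps I+L^{-1/2}P_tA,\qquad y_t=\Big(\int F(a_t)^{-p}\Big)^{-1/p}.
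\]
By Jensen's inequality and \eqref{eq:amgm},
\begin{equation}\label{eq:y}
y_t\le\int F(a_t)\le\frac14\int\Tr a_t\le\eps+\frac S{4\sqrt L}\le2.
\end{equation}
Let $q_a$ be the Hessian of $F^{-p}/p$ at $a$. With $X=a^{-1/2}Ea^{-1/2}$,
\[
q_a(E)=F(a)^{-p}\Big(\frac14|X^\circ|^2+\frac{p+1}{16}(\Tr X)^2\Big),\qquad q_a^*(\theta\otimes\theta)=\Big(3+\frac1{p+1}\Big)F(a)^p\ip\theta{a\theta}^2.
\]
Putting $\mc D_t=\int\sum_jq_{a_t}(\partial_ja_t)$, we have
\begin{equation}\label{eq:ydot}
\frac{\dd}{\dd t}y_t^2=y_t^{p+2}\mc D_t.
\end{equation}
We will show that the equation for $A$ forces $\mc D_t$ to be large.

Let $\Sigma=\{a\ge\eps I:\Tr a\le2M\}$ and $W=\{x:a_t(x)\in\Sigma\}$. Then $\mc I_t:=\int_W|\nabla a_t|^2\le C\mc D_t$. Splitting the gradient of the heat kernel at distance $L\sqrt t$ shows that
\begin{equation}\label{eq:grad2}
|\nabla a_t|\le CL/\sqrt t\quad\text{on }W.
\end{equation}
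Choose $\zeta\in C_c^\infty(Q;[0,1])$ with $\int(1-\zeta)\le1/M$. Choose a smooth $\chi$ with $\mathbf 1_{[0,1]}\le\chi\le\mathbf 1_{[0,2]}$ on $[0,\infty)$, and set $\omega=\zeta\,\chi(\Tr a_t/M)$. Then
\[
\int(1-\omega)\le6/M,\qquad|\nabla\omega|\le C(1+|\nabla a_t|)\mathbf 1_W.
\]
The distribution $\dv\dv A+w$ vanishes in $Q$. Hence on $\supp\zeta$,
\begin{equation}\label{eq:tail}
\big|\dv\dv a_t+L^{-1/2}P_tw\big|\le C(1+|w|(\TT))e^{-c/t}.
\end{equation}
Since $1/t\ge L^{10}$, every moment of the right side is smaller than any power of $1/n$.

Consider the real function
\[
U(x,a)=-\sum_{\Lambda_t}\frac{w_{t,k}(x)}{|k|^4\,q_a^*(\theta\otimes\theta)},
\]
and denote its partial derivatives in $x$ by subscripts. Its second and third derivatives are fields of orders $2$ and $1$. Let $Z=(D_x^2U)^*$ and $V_{jm}(x)=\omega(x)U_{jm}(x,a_t(x))$. Then
\[
|\partial_lV_{jm}-\omega U_{jlm}|\le CZ(1+|\nabla a_t|)\mathbf 1_W.
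\]
Write $a=a_t$ and sum over repeated indices. Up to errors bounded by $C\int_WZ(1+|\nabla a|^2)$,
\begin{align*}
\int\omega U_{jlm}\partial_ja_{lm}&\approx\int\partial_lV_{jm}\partial_ja_{lm}=\int\partial_jV_{jm}\partial_la_{lm}\\
&\approx\int\partial_mV_{jj}\partial_la_{lm}=-\int\omega\,\Delta_xU\,\dv\dv a.
\end{align*}
Now multiply the inequality
\[
q_a(\partial_ja)\ge2L^{-1/2}\ip{D_x^2U_j}{\partial_ja}-L^{-1}q_a^*(D_x^2U_j)
\]
by $\omega$, sum over $j$ and integrate. Up to the negligible error coming from \eqref{eq:tail},
\[
\mc D_t\ge\frac1L\int\omega\,e(x,a_t)-\frac C{\sqrt L}\int_WZ(1+|\nabla a_t|^2),\qquad e=2\Delta_xU\,P_tw-\sum_jq_a^*(D_x^2U_j).
\]
We have $\int_{S^3}\ip\theta{a\theta}^{-2}\dd\theta=2\pi^2F(a)^{-2}$. So \eqref{eq:riemann} gives, uniformly on $\Sigma$,
\[
\bar e(a)=\sum_{\Lambda_t}\frac{e^{-t|k|^2}}{|k|^2q_a^*(\theta\otimes\theta)}=\frac{\gamma_pF(a)^{-p-2}+o(1)}t,\qquad\gamma_p=\frac1{16\pi^2(3+\frac1{p+1})}.
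\]

From now on $\mc R_t$ denotes nonnegative random variables with $\E\mc R_t=o(1)$. Splitting at $Z=L^{1/4}$, and using \eqref{eq:grad2} and $t\le L^{-10}$, we get
\[
L^{-1/2}\int_WZ(1+|\nabla a_t|^2)\le L^{-1/4}\mc I_t+\frac{\mc R_t}{Lt}.
\]
By Lemma \ref{lem:avg} and Young's inequality,
\[
\frac1L\Big|\int\omega(e-\bar e)\Big|\le\frac{\|Z_1\|_1}{LR^2t}+\frac{CR}{L\sqrt t}\|Z_2\|_2(1+\mc I_t)^{1/2}\le L^{-1/10}\mc I_t+\frac{\mc R_t}{Lt}.
\]
Since $\mc I_t\le C\mc D_t$ and $F(a_t)\ge\eps$, these estimates give
\[
Lt\,\mc D_t\ge\gamma_p\int\omega F(a_t)^{-p-2}-\mc R_t\ge\gamma_py_t^{-p-2}-6\eps^{-p-2}/M-\mc R_t.
\]
Insert this into \eqref{eq:ydot} and integrate over $[t_0,t_1]$. By \eqref{eq:y} and $\log(t_1/t_0)\sim L/2$,
\[
\Big(\eps+\frac S{4\sqrt L}\Big)^2\ge\frac{\gamma_p}2-\frac{3(2/\eps)^{p+2}}M-o_\PP(1).
\]
Let $M\to\infty$, and then $\eps\to0$ and $p\to\infty$. Since $8\gamma_p\to1/(6\pi^2)$, this proves \eqref{eq:goal} and completes the proof of Proposition \ref{prop:cell}.
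\end{proof}

\subsection{From the cell problem to $\mc J$}

We return to general $d\ge4$. By scaling, $\Gamma(D,s)/(sr_s)\to\kappa|D|$ for every cube $D$. The same holds for every bounded open convex set $D$. Indeed, filling $D$ with cubes gives the lower bound, and filling its complement in a large cube gives the upper bound.

The substitution $x\mapsto H^{1/2}x$ turns $\mc U(D,H)$ into $\mc U(H^{1/2}D,I)$ and divides the intensity by $(\det H)^{1/2}$. Let $D\subset\Omega$ be open and convex. By monotonicity in the intensity and \eqref{eq:poisson}, every limit point $\lambda$ of $r_n^{-1}\E\sup_{\mc U(D,H)}\xi_n$ satisfies
\begin{equation}\label{eq:star}
\kappa|D|(\det H)^{1/d}\inf_D\rho^{1-2/d}\le\lambda\le\kappa|D|(\det H)^{1/d}\sup_D\rho^{1-2/d}.
\end{equation}
Call $f\in C^\infty(\R^d)$ \emph{regular} if $D^2f>0$ on $\overline\Omega$.

\begin{lemma}\label{lem:lower}
Let $f$ be regular and $\eps>0$. With probability tending to one, there is a convex function $f_n$ on $\overline\Omega$ such that $f_n-f$ is $\eps$-Lipschitz and $\xi_n(f_n)\ge\kappa r_n(\mc J(f)-\eps)$.
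\end{lemma}

\begin{proof}
Choose finitely many disjoint small cubes $D_i\subset\Omega$ and matrices $H_i>0$ such that $H_i\le D^2f$ on $D_i$, $|H_i|\operatorname{diam}D_i\le\eps$, and
\[
\sum_i|D_i|(\det H_i)^{1/d}\inf_{D_i}\rho^{1-2/d}>\mc J(f)-\eps.
\]
Take $f_n=f+\sum_iu_i$, where $u_i$ nearly maximizes $\xi_n$ on $\mc U(D_i,H_i)$. The claim follows from \eqref{eq:star}, \eqref{eq:ES} and $\xi_n(f)=O_\PP(n^{-1/2})$.
\end{proof}

\begin{lemma}\label{lem:upper}
Let $\chi\in C_c^\infty(\Omega;[0,1])$. Every subsequence has a further subsequence along which, almost surely,
\[
\limsup_nr_n^{-1}\xi_n(\chi f_n)\le\kappa\mc J(f)\qquad\text{for all convergent sequences }f_n\to f\text{ in }\mc C.
\]
\end{lemma}

\begin{proof}
Fix $f\in\mc C$. For $\chi\in C_c^\infty(\Omega;[0,1])$ put
\[
\mc G(\chi)=\inf_{\mc N}\ \limsup_n\ r_n^{-1}\,\E\sup_{g\in\mc N}\xi_n(\chi g),
\]
where $\mc N$ runs over the neighborhoods of $f$ in $\mc C$. It suffices to show that $\mc G(\chi)\le\kappa\mc J(f)$. Indeed, $\mc C$ has a countable base of sets that are uniformly bounded on $\supp\chi$. By \eqref{eq:ES}, along a subsequence the supremum over each of them differs from its mean by $o(r_n)$ almost surely.

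The function $\mc G$ is subadditive. Since $\E\xi_n=0$, we may replace $g$ by $g-q$ in its definition, for any fixed convex polynomial $q$ of degree at most two. Convexity of $g$ gives
\begin{equation}\label{eq:product}
D^2\big(\chi(g-q)\big)\ge-D^2q-\big(2|\nabla\chi||\nabla(g-q)|+|D^2\chi||g-q|\big)I.
\end{equation}

\emph{Step 1: a rough bound.} Fix a smooth $\psi\ge0$, compactly supported in the open ball of radius $\sqrt d$, whose integer translates sum to one. For small $r$ and $z\in r\Z^d$, let $\psi_z=\psi((\cdot-z)/r)$ and $B_z=B(z,r\sqrt d)$. We only consider $z$ with $\chi\psi_z\ne0$.

Let $q$ be an affine function supporting $f$ at $z$. The mean $m(s)$ of $f-q\ge0$ over $\partial B(z,s)$ is convex in $s$, with $m(0)=0$. So $m(s)\le sm'(s+)\le Cs^{2-d}\Delta f(\overline B(z,s))$. By subharmonicity and convexity, all $g$ close enough to $f$ satisfy
\[
|g-q|+r|\nabla(g-q)|\le Cr^2\delta_z\ \text{ on }B_z,\qquad\delta_z=r^{-d}\Delta f(4B_z)+r.
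\]
By \eqref{eq:product} and \eqref{eq:star}, $\mc G(\chi\psi_z)\le C(\chi(z)+C_\chi r)r^d\delta_z$. Summing over $z$ and letting $r\to0$ gives $\mc G(\chi)\le C\int\chi\,\dd\Delta f$, where $C$ depends only on $d$ and $\max\rho$. The same bound therefore holds after any volume-preserving linear change of coordinates. By \eqref{eq:amgm},
\[
\mc G(\chi)\le C\det\Big(\int\chi\,\dd D^2f\Big)^{1/d}.
\]

Apply this bound to each $\chi\psi_z$. We have $\int\chi\psi_z\,\dd D^2f\le r^dD^2f_r(z)$, where $f_r(z)=\int f(z+rx)\psi(x)\dd x$. Summing over $z$ and averaging over translations of the lattice gives $\mc G(\chi)\le C\int_{S_r}(\det D^2f_r)^{1/d}$, where $S_r$ is the $r\sqrt d$-neighborhood of $\supp\chi$. By H\"older's inequality this is at most $C|S_r|^{1-1/d}|\nabla f_r(S_r)|^{1/d}$. Thus, if $f$ is $\ell$-Lipschitz near $\supp\chi$,
\begin{equation}\label{eq:rough}
\mc G(\chi)\le C\ell\,|\supp\chi|^{1-1/d}.
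\end{equation}

\emph{Step 2: the sharp bound.} Fix $\tau\in(0,1)$ and $\vartheta\in C_c^\infty(B_1;[0,1])$ with $\vartheta=1$ on $(1-\tau)B_1$. Let $\vartheta_B$ be its rescaling to a ball $B$. By Alexandrov's theorem, almost every $x_0$ is both a Lebesgue point of $(\det\nabla^2f)^{1/d}$ and a point where $f$ has a second-order Taylor polynomial $q$, with $D^2q=\nabla^2f(x_0)$.

Let $\delta\in(0,1)$ and $B=B(x_0,r)$. If $r$ is small and $g$ is close to $f$, then $|g-q|\le\delta r^2$ on $2B$. Since $g-q$ is semiconvex, $|\nabla(g-q)|\le C_q\sqrt\delta\,r$ on $B$. By \eqref{eq:product},
\[
\chi\vartheta_B(g-q)\in\mc U\big(B,\nabla^2f(x_0)+C\sqrt\delta I\big),
\]
with $C$ independent of $r$ and $\delta$. Hence \eqref{eq:star} gives, for all sufficiently small $r$,
\[
\mc G(\chi\vartheta_B)\le\int_B\big(\kappa(\det\nabla^2f)^{1/d}\rho^{1-2/d}+\tau\big)\dd x.
\]
By Vitali's theorem, finitely many disjoint balls of this kind cover $\Omega$ up to measure $\tau$. The function $\chi(1-\sum_B\vartheta_B)$ is then supported in a subset of $\supp\chi$ of measure at most $C\tau$. Subadditivity and \eqref{eq:rough} give $\mc G(\chi)\le\kappa\mc J(f)+C_{f,\chi}\tau^{1-1/d}$. Let $\tau\to0$.
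\end{proof}

\subsection{The boundary}

We use an anisotropic dyadic decomposition, in the spirit of \cite{GW}. Write $\Omega=\{\ell_1>0,\dots,\ell_m>0\}$ with nonconstant affine functions such that $\ell_i\le1$ on $\Omega$. Fix $0\le\vartheta\in C_c^\infty((\frac12,2))$ with $\sum_{j\ge0}\vartheta(2^js)=1$ on $(0,1]$. For $\jj\in\{0,1,\dots\}^m$ let
\[
\chi_\jj=\prod_i\vartheta(2^{j_i}\ell_i),\qquad E_\jj=\Big\{h:\sum_i4^{j_i}\ip{\nabla\ell_i}h^2<1\Big\},\qquad V_\jj=|E_\jj|.
\]
We discard the indices with $\chi_\jj=0$. The $\chi_\jj$ form a partition of unity on $\Omega$, and $\supp\chi_\jj+\frac12E_\jj\subset\Omega$. In coordinates in which $E_\jj$ is the unit ball, the $C^2$ norm of $\chi_\jj$ and the diameter of its support are bounded uniformly in $\jj$. Since $V_\jj\le C2^{-\max\jj}$, we have $\sum_\jj V_\jj^\gamma<\infty$ for every $\gamma>0$. Put
\[
\chi^J=\sum_{\max\jj<J}\chi_\jj,\qquad M_\jj(f)=\sup_{\supp\chi_\jj+\frac14E_\jj}|f|,\qquad\|f\|_n=\|\nabla f\|_{L^2(\beta_n)}.
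\]
Let $\delta_n=n^{-1+1/(8d)}$. Let $\mc E_n$ be the event that $\beta_n(D)\ge\mu(D)/2$ for all half-spaces and balls $D$ with $\mu(D)\ge(\log n)^2/n$. The relative deviation inequality for Vapnik--Chervonenkis classes \cite{AS} gives $\PP(\mc E_n^c)\le n^Ce^{-c(\log n)^2}$ for $n\ge2$.

\begin{lemma}\label{lem:bdry}
For large $n$, the following hold on $\mc E_n$ for all differentiable $f\in\mc C$ with $f(0)=0$.
\begin{enumerate}
\item[(i)] If $V_\jj\ge\delta_n$, then $M_\jj(f)\le CV_\jj^{-d/(2d+4)}\|f\|_n$.
\item[(ii)] If $\nabla f$ is $r_n^{-1}$-Lipschitz and $J\ge0$, then
\[
r_n^{-1}\xi_n\big((1-\chi^J)f\big)\le T_{n,J}\,(\|f\|_n+1).
\]
Here $T_{n,J}\ge0$ does not depend on $f$, and $\limsup_n\E T_{n,J}$ is finite and tends to $0$ as $J\to\infty$.
\end{enumerate}
With $\|\nabla f\|_{L^2(\mu)}$ in place of $\|f\|_n$, the bound in \textup{(i)} holds for all $\jj$ and all $f\in\mc C$ with $f(0)=0$.
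\end{lemma}

\begin{proof}
(i) For $y\in\Omega$, let $D_y$ be a closed half-space with $y$ on its boundary such that $f\ge f(y)$ on $D_y\cap\Omega$. Some $z\in D_y\cap\Omega$ has $|\nabla f(z)|\le\beta_n(D_y)^{-1/2}\|f\|_n$. For $s\in(0,1]$, convexity gives
\begin{equation}\label{eq:depth}
f(y)\le f(z)\le f((1-s)z)+Cs\,\beta_n(D_y)^{-1/2}\|f\|_n.
\end{equation}
Let $s_0=\min(1,V_\jj^{1/(d+2)})$. If $y\in(1-s_0)\Omega$, then $\mu(D_y)\ge cs_0^d$. So \eqref{eq:depth} with $s=1$ gives $f\le Cs_0^{-d/2}\|f\|_n$ on $(1-s_0)\Omega$. If $y\in\supp\chi_\jj+\frac14E_\jj$, then $\mu(D_y)\ge cV_\jj$. Now \eqref{eq:depth} with $s=s_0$ gives
\[
f(y)\le C\big(s_0^{-d/2}+s_0V_\jj^{-1/2}\big)\|f\|_n\le CV_\jj^{-d/(2d+4)}\|f\|_n.
\]
Also $f\le C\|f\|_n$ on $\frac12\Omega$. Since $f(0)=0$, convexity then gives $f\ge-C\|f\|_n$ on $\Omega$. This proves (i). The same argument with $\mu$ in place of $\beta_n$ proves the last assertion of the lemma.

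(ii) Let $Y_\jj=\sup\{\xi_n(\chi_\jj g):g\in\mc C,\ M_\jj(g)\le1\}\ge0$. In the coordinates adapted to $E_\jj$, \eqref{eq:product} shows that all these functions $\chi_\jj g$ lie in $\mc U(D,CI)$ for one cube $D$ of bounded size. The Poisson intensity in these coordinates is at most $CnV_\jj$. Proposition \ref{prop:cell} and \eqref{eq:poisson} therefore give
\begin{equation}\label{eq:Y}
\E Y_\jj\le CV_\jj^{1-2/d}r_n\qquad\text{if }V_\jj\ge\delta_n.
\end{equation}
Since $d\geq4$, we have $1-\frac2d-\frac d{2d+4}\ge\frac1{d+2}$. By (i), the indices with $\max\jj\ge J$ and $V_\jj\ge\delta_n$ contribute to $T_{n,J}$ a term of mean at most $C\sum_{\max\jj\ge J}V_\jj^{1/(d+2)}$.

For the other indices,
\begin{equation}\label{eq:small}
\E\,(\alpha_n+\beta_n)\Big(\sum_{V_\jj<\delta_n}\chi_\jj\Big)\le C\delta_n^{1-1/(8d)}\le Cn^{-1+1/(4d)}.
\end{equation}
On $\mc E_n$, every ball of radius $n^{-1/(2d)}$ centered in $\Omega$ has $\beta_n$-mass at least $cn^{-1/2}$. The Lipschitz bound on $\nabla f$ then gives
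\[
\sup_\Omega|f|\le C\big(n^{1/4}\|f\|_n+r_n^{-1}n^{-1/(2d)}\big).
\]
As $r_n\ge n^{-1/2}$, these indices contribute to $T_{n,J}$ a term of mean $o(1)$.
\end{proof}

\subsection{Proofs of the main results}

We first solve the limit problem, then bound the cost from above, and finally identify the drift.

\begin{proof}[Proof of Theorems \ref{thm:1} and \ref{thm:2}]
\emph{Step 1: the maximizer.} Let $f\in\mc C$ with $f(0)=0$ and $\nabla f\in L^2(\mu)$. We have $|\partial f(\supp\chi_\jj)|\le CM_\jj(f)^d/V_\jj$. H\"older's inequality and Lemma \ref{lem:bdry} give
\begin{equation}\label{eq:Jtail}
\int\chi_\jj(\det\nabla^2f)^{1/d}\le CV_\jj^{1-2/d}M_\jj(f)\le CV_\jj^{1/(d+2)}\|\nabla f\|_{L^2(\mu)}.
\end{equation}
So $\mc A(\mu)<\infty$. Small multiples of $|x|^2$ show that $\mc A(\mu)>0$.

By \eqref{eq:amgm}, $\mc J$ is superadditive and positively homogeneous, hence concave. The gradients of a maximizing sequence $f_k$ are therefore Cauchy in $L^2(\mu)$. With $f_k(0)=0$, the sequence converges in $\mc C$ to some $f_\mu$. The functions $(\det\nabla^2f_k)^{1/d}$ are bounded in $L^d_{\mathrm{loc}}$; let $g$ be a weak limit point. By \eqref{eq:amgm}, $g\,\dd x\le\frac1d\ip M{D^2f_\mu}$ for every $M>0$ with $\det M=1$. Hence $g\le(\det\nabla^2f_\mu)^{1/d}$. Together with \eqref{eq:Jtail}, this shows that $f_\mu$ is a maximizer. It is unique by strict concavity, and scaling gives $\int|\nabla f_\mu|^2\dd\mu=\mc A(\mu)$.

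Any convex $f$ with $\nabla f\in L^2(\mu)$ can be approximated by regular functions: replace $f$ by $f(\lambda\,\cdot)$ with $\lambda<1$, mollify, and add a small multiple of $|x|^2$. The gradients converge in $L^2(\mu)$, and by Fatou's lemma the lower limit of $\mc J$ is at least $\mc J(f)$. In particular, there are regular $f$ with
\begin{equation}\label{eq:approx}
\nabla f\to\nabla f_\mu\ \text{ in }L^2(\mu),\qquad2\mc J(f)-\int|\nabla f|^2\dd\mu\to\mc A(\mu).
\end{equation}

\emph{Step 2: the stationary problem.} Let $(v,A)$ be admissible and $f$ regular. By \eqref{eq:amgm} and \eqref{eq:FP}, $\mc J(f)\le\frac12\int\ip{D^2f}{\dd A}=-\int\ip v{\nabla f}\dd\mu$. Expanding the square and using \eqref{eq:approx}, we get
\[
\int|v+\nabla f_\mu|^2\dd\mu\le\int|v|^2\dd\mu-\mc A(\mu).
\]
It remains to find $A$ such that $(-\nabla f_\mu,A)$ is admissible.

Let $\varphi\in C^\infty(\R^d)$ be convex on $\Omega$. Comparing $f_\mu$ with $f_\mu+s\varphi$ as $s\downarrow0$ gives $\mc J(\varphi)\le\int\ip{\nabla f_\mu}{\nabla\varphi}\dd\mu$. In particular the right side vanishes for affine $\varphi$. So $\Lambda(D^2\varphi)=\int\ip{\nabla f_\mu}{\nabla\varphi}\dd\mu$ defines a linear functional on the smooth Hessians, a subspace of the continuous symmetric matrix fields on $\overline\Omega$. Its graph misses the open convex set
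\[
\Big\{(M,s):\ M>0\text{ on }\overline\Omega,\ s<\int(\det M)^{1/d}\rho^{1-2/d}\Big\}.
\]
Hence the graph lies in a closed hyperplane that also misses this set. The hyperplane is not vertical, because $I$ is a Hessian. Thus $\Lambda$ extends to a functional $M\mapsto\frac12\int\ip M{\dd A}$ that is at least $\int(\det M)^{1/d}\rho^{1-2/d}$ for all $M\ge0$. It follows that $A\ge0$ and that the equation in \eqref{eq:FP} holds. Testing with scalar functions times constant matrices, and using \eqref{eq:amgm}, gives $\frac d2(\det a)^{1/d}\ge\rho^{-2/d}$.

\emph{Step 3: the upper bound.} For $J,M\ge0$ let
\[
\Theta_n=\sup\big\{2r_n^{-1}\xi_n(\chi^Jf)-\|f\|_n^2:\ f\in\mc C\text{ differentiable},\ f(0)=0,\ \|f\|_n\le M\big\}.
\]
We claim that $\Theta_n\le\kappa^2\mc A(\mu)+o_\PP(1)$. It suffices to argue almost surely along a subsequence given by Lemma \ref{lem:upper}. Almost surely, $\beta_n\to\mu$ weakly and $\mc E_n$ holds for large $n$. By Lemma \ref{lem:bdry}(i), near-maximizers $f_n$ are relatively compact in $\mc C$. Suppose that $f_n\to f$. Then $\nabla f_n(x_n)\to\nabla f(x)$ whenever $x_n\to x$ and $f$ is differentiable at $x$. By Skorokhod's representation and Fatou's lemma, $\liminf\|f_n\|_n^2\ge\int|\nabla f|^2\dd\mu$. Lemma \ref{lem:upper} now bounds the upper limit of $\Theta_n$ by $2\kappa\mc J(f)-\int|\nabla f|^2\dd\mu\le\kappa^2\mc A(\mu)$, as claimed.

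Substitute $u=r_nf$ in \eqref{eq:lin}. By Lemma \ref{lem:bdry}(ii) with $J=0$, on $\mc E_n$ the functions with $\|f\|_n>2T_{n,0}+1$ give a negative value. On $\mc E_n\cap\{2T_{n,0}+1\le M\}$ we therefore have
\[
r_n^{-2}\Tb_2(\alpha_n,\beta_n)\le\Theta_n+2(M+1)T_{n,J}.
\]
Choosing first $M$ and then $J$ large, we obtain
\begin{equation}\label{eq:ub}
r_n^{-2}\Tb_2(\alpha_n,\beta_n)\le\kappa^2\mc A(\mu)+o_\PP(1).
\end{equation}

\emph{Step 4: convergence of the drift.} Let $f$ be regular and let $f_n$ be given by Lemma \ref{lem:lower}. By Jensen's inequality,
\[
\beta_n(f_n)\ge\int f_n(x+v_n(x))\,\alpha_n(\dd x)\ge\alpha_n(f_n)+\int\big(\ip{\nabla f}{v_n}-\eps|v_n|\big)\dd\alpha_n.
\]
Write $\hat v_n=v_n/(\kappa r_n)$, and take norms in $L^2(\alpha_n)$. With probability tending to one,
\[
\|\hat v_n+\nabla f\|^2\le\|\hat v_n\|^2-2\mc J(f)+\|\nabla f\|^2+2\eps(1+\|\hat v_n\|).
\]
By \eqref{eq:ub}, $\|\hat v_n\|^2\le\mc A(\mu)+o_\PP(1)$. By the law of large numbers, the norms of $\nabla f$, $\nabla f_\mu$ and $\nabla f-\nabla f_\mu$ converge to their $L^2(\mu)$ norms. Letting $\eps\to0$ and using \eqref{eq:approx}, we conclude that $\|\hat v_n+\nabla f_\mu\|\to0$ in probability. This completes the proof of Theorem \ref{thm:2}. It also shows that $r_n^{-2}\Tb_2(\alpha_n,\beta_n)=\kappa^2\|\hat v_n\|^2\to\kappa^2\mc A(\mu)$ in probability.

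Finally, by Proposition \ref{prop:dual}, $\Tb_2(\alpha_n,\beta_n)^{1/2}$ is a $Cn^{-1/2}$-Lipschitz function of the vector of sample points. The measure $\mu$ satisfies a Poincar\'e inequality, and so do its powers, with the same constant. Hence the variance of $r_n^{-1}\Tb_2^{1/2}$ tends to zero. This variable therefore converges in $L^2(\PP)$, which proves Theorem \ref{thm:1}.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:3}]
The first equality is part of Proposition \ref{prop:dual}. Let $\mc L$ be the compact set of $1$-Lipschitz $f\in\mc C$ with $f(0)=0$. Every such function has a convex $1$-Lipschitz extension to $\R^d$. By \eqref{eq:Y} and \eqref{eq:small},
\[
\lim_{J\to\infty}\limsup_nr_n^{-1}\E\sup_{f\in\mc L}\xi_n\big((1-\chi^J)f\big)=0.
\]
So Lemma \ref{lem:upper} gives $r_n^{-1}\sup_{\mc L}\xi_n\le\kappa\sup_{\mc L}\mc J+o_\PP(1)$. The reverse inequality follows from Lemma \ref{lem:lower}, because the regularization in Step 1 above increases the Lipschitz constant by an arbitrarily small amount. By \eqref{eq:ES}, the convergence holds in $L^1(\PP)$.

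For $f\in\mc L$ we have $\int\det\nabla^2f\le|B_1|$. H\"older's inequality gives
\[
\mc J(f)\le|B_1|^{1/d}\Big(\int_\Omega\rho^{\frac{d-2}{d-1}}\Big)^{\frac{d-1}d}.
\]
Let $\nabla f$ be the Brenier map from the density proportional to $\rho^{(d-2)/(d-1)}$ to the uniform law on $B_1$. Then $f$ solves the corresponding Monge--Amp\`ere equation almost everywhere \cite{McC}, so equality holds.
\end{proof}

\begin{remark}
For $d\ge5$ we know $\kappa$ only through Proposition \ref{prop:cell}, and we do not know whether the two one-sample constants agree. The assumption that $\Omega$ is a polytope enters only through the boundary decomposition. The restriction $d\ge4$ is essential: for $d\le3$, Proposition \ref{prop:bro} makes $\mc L$ a Donsker class, so $\sqrt n\,\Tb_1(\alpha_n,\beta_n)$ has a random limit in law.
\end{remark}

\end{document}
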